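\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Off-Policy $n$-Step TD-Learning\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Lim and Lee that off-policy $n$-step temporal difference (TD) learning with linear function approximation converges almost surely once $n$ reaches an explicit threshold. The proof has two parts. The first is deterministic: adding to the iterate the sum of all future sampling errors turns the recursion into a contraction with a vanishing perturbation, so boundedness of the iterates needs no separate argument. The second shows that this sum converges. It does not involve the iterates, and the only limit theorem it uses is the convergence of $L^2$-bounded martingales. The proof covers independent and Markovian observations, periodic chains, and every horizon with a Hurwitz mean matrix. It also improves the threshold and weakens the step-size condition.
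\end{abstract}

\section{Introduction}

Temporal difference (TD) learning~\cite{sutton} is the basic method for evaluating a policy in reinforcement learning. With linear function approximation it converges on on-policy data~\cite{tvr}, but it may diverge on data produced by another policy. This failure is known as the deadly triad~\cite{sb}.

One remedy is to bootstrap only after $n$ steps. Chen, Khodadadian and Maguluri~\cite{ckm} showed that a large $n$ stabilizes an action-value version of TD-learning on an aperiodic chain, and a related result for $Q$-learning appears in~\cite{csm}. Lim and Lee~\cite{ll} proved almost sure convergence of off-policy $n$-step TD-learning, both for independent samples and along one trajectory of an irreducible chain. Stability of the mean dynamics is the easy part of their theorem. The difficulty is that the sampling error multiplies the iterate, which is not known to be bounded.

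There are several ways to handle this difficulty. Lim and Lee invoke the Borkar--Meyn theorem~\cite{bm} and its Markovian extension~\cite{lcz}. These prove boundedness by comparing rescaled iterates with a limiting ODE, and then prove convergence by a second ODE comparison. Another method cuts time into blocks and combines mixing estimates with a supermartingale argument; see~\cite[Proposition~4.8]{bt} and~\cite{zhang}. The most direct argument known to us is that of Liu, Xie and Zhang~\cite{lxz}. They add to a Lyapunov function a Poisson-equation correction and a second-order term. They then prove that the result is nonnegative and satisfies a conditional drift inequality, and apply an almost-supermartingale theorem. Finally, linear recursions can be studied one sample path at a time~\cite{wz,kou,tadic,ks}. For instance, \cite{ks} treats symmetric positive semidefinite matrices and power-law step-sizes, while \cite{tadic} obtains rates for nonsymmetric matrices under further technical conditions.

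This paper replaces those arguments by one identity, equation~\eqref{eq:key} below, followed by the triangle inequality. No ODE approximation, mixing estimate, expansion of matrix products or stochastic drift inequality is needed, and we never take the expectation of a quantity that depends on the iterates. The argument relies on linearity and aims only at convergence, whereas several of the works above also give rates or cover nonlinear updates.

The ingredients are classical. Theorem~\ref{thm:det} is a pathwise statement of the kind found in~\cite{wz,kou,tadic,ks}, and the same division into a deterministic part and a convergent noise series is made in~\cite{kr}. Adding a tail of the noise to the iterate is the idea of the perturbed state method~\cite{ky}. Its matrix form is the $I+Q$ transformation from the asymptotic theory of linear systems~\cite{hl,bl}. The use of the Poisson equation is standard~\cite{bmp}. Our contribution is the short proof that results from taking the realized tail of the whole affine update, matrix and vector together.

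\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\|x\|_Q=\sqrt{x^\top Qx}$ for symmetric positive definite $Q$. A square matrix $M$ is Hurwitz if its eigenvalues have negative real parts. It is negative definite if $x^\top Mx<0$ for all real $x\ne0$. A negative definite matrix is Hurwitz, because $Mu=\lambda u$ gives $2\,\mathrm{Re}(\lambda)\,u^*u=u^*(M+M^\top)u$.

An affine map $\theta\mapsto u+U\theta$ on $\mathbb R^m$ is identified with its coefficients $(u,U)$. Sums, limits, boundedness and expectations of affine maps always refer to these coefficients.

\subsection{Markov decision process}

Consider finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. Rewards are bounded and may be random, with a law determined by the current transition $(s,a,s')$. The target policy $\pi$ and the behavior policy $\beta$ have state transition matrices $P^\pi$ and $P^\beta$, and $R^\pi$ is the vector of expected one-step rewards under $\pi$. As importance sampling requires, $\beta(a|s)>0$ whenever $\pi(a|s)>0$.

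Let $d$ be a probability vector on $\mathcal S$ with positive entries, let $d_{\min}$ and $d_{\max}$ be its extreme entries, and put $D=\mathrm{diag}(d)$. The feature matrix $\Phi\in\mathbb R^{|\mathcal S|\times m}$ has full column rank and rows $\phi(s)^\top$. The $D$-orthogonal projection onto its range is $\Pi=\Phi(\Phi^\top D\Phi)^{-1}\Phi^\top D$. For an integer $n\ge1$, the $n$-step Bellman operator is
\[
T^n(v)=\sum_{j=0}^{n-1}\gamma^j(P^\pi)^jR^\pi+\gamma^n(P^\pi)^nv .
\]
Define the mean update
\begin{equation}\label{eq:h}
h(\theta):=\Phi^\top D\bigl(T^n(\Phi\theta)-\Phi\theta\bigr)=b-N\theta,
\qquad N:=\Phi^\top D\bigl(I-\gamma^n(P^\pi)^n\bigr)\Phi,
\end{equation}
where $b=h(0)$. The projected Bellman equation $\Phi\theta=\Pi T^n(\Phi\theta)$ is equivalent to $h(\theta)=0$. When $N$ is nonsingular, its unique solution is $\theta_*^n=N^{-1}b$.

\subsection{Review of $n$-step TD-learning}

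A trajectory segment $\tau=(s_0,a_0,r_1,s_1,\dots,a_{n-1},r_n,s_n)$ generated by $\beta$ determines the affine map
\[
H_\tau(\theta)=\Biggl(\prod_{j=0}^{n-1}\frac{\pi(a_j|s_j)}{\beta(a_j|s_j)}\Biggr)
\Biggl(\sum_{j=0}^{n-1}\gamma^jr_{j+1}+\gamma^n\phi(s_n)^\top\theta-\phi(s_0)^\top\theta\Biggr)\phi(s_0).
\]
These maps are uniformly bounded. Given segments $\tau_0,\tau_1,\dots$, put $h_k=H_{\tau_k}$. The algorithm is
\begin{equation}\label{eq:rec}
\theta_{k+1}=\theta_k+\alpha_kh_k(\theta_k),\qquad\theta_0\in\mathbb R^m,
\end{equation}
with deterministic step-sizes such that
\begin{equation}\label{eq:rm}
\alpha_k>0,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty .
\end{equation}
There are two observation models.
\begin{itemize}
\item \emph{I.i.d.\ model.} The segments are independent, and each starts from a state drawn from $d$.
\item \emph{Markovian model.} The segments are the windows $\tau_k=(s_k,a_k,r_{k+1},\dots,s_{k+n})$ of one trajectory with an arbitrary initial distribution. The matrix $P^\beta$ is irreducible, possibly periodic, and $d$ is its stationary distribution.
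\end{itemize}

With $\phi_{\max}=\max_s\|\phi(s)\|_2$, let
\[
q_1=\frac{d_{\min}\lambda_{\min}(\Phi^\top\Phi)}{\phi_{\max}^2},\qquad
q_2=\frac{d_{\min}\lambda_{\min}(\Phi^\top\Phi)}{d_{\max}\lambda_{\max}(\Phi^\top\Phi)\sqrt{|\mathcal S|}},\qquad
n_{\rm th}=\left\lceil\frac{\ln\max\{q_1,q_2\}}{\ln\gamma}\right\rceil .
\]

\begin{maintheorem}[{Lim and Lee~\cite[Theorems 4, 6 and 7]{ll}}]
If $n\ge n_{\rm th}$, then $-N$ is negative definite, hence Hurwitz. For every $n$ at which $-N$ is Hurwitz, and under~\eqref{eq:rm}, the iterates~\eqref{eq:rec} converge to $\theta_*^n$ almost surely
\begin{enumerate}
\item in the i.i.d.\ model, and
\item in the Markovian model, provided that $1/\alpha_{k+1}-1/\alpha_k$ has a finite limit.
\end{enumerate}
\end{maintheorem}

The three assertions are proved in Theorems~\ref{thm:horizon}, \ref{thm:iid} and~\ref{thm:markov}.

\begin{remark}
In~\cite{ll}, convergence is stated for all $n$ beyond an index from which $-N$ is Hurwitz, and a remark adds that the Hurwitz property alone suffices. We have stated this stronger form. Also, the definition of $\phi_{\max}$ printed there carries an extra square. We use the definition that the proof and the numerical examples in~\cite{ll} require. With the extra square, shrinking $\Phi$ would make $n_{\rm th}\le1$ without changing the definiteness of $N$.
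\end{remark}

\section{Multi-step projected Bellman equation}

We first show that $-N$ is negative definite for large $n$, so that $\theta_*^n$ is well defined. As in~\cite{ckm}, we compare the weighted norm with the maximum norm, but here only on the range of $\Phi$. Let
\[
\kappa:=\min\{\|\Phi x\|_D:\ \|\Phi x\|_\infty=1\}\in(0,1].
\]

\begin{theorem}\label{thm:horizon}
If $\gamma^n\le\kappa$, then $-N$ is negative definite. This condition holds for every $n\ge n_{\rm th}$.
\end{theorem}

\begin{proof}
Scale $x\ne0$ so that $v=\Phi x$ has $\|v\|_\infty=1$. The entries of $(P^\pi)^nv$ lie in $[-1,1]$, so
\[
x^\top Nx\ge\|v\|_D^2-\gamma^n\sum_sd(s)|v(s)| .
\]
If $|v(s)|$ is constant in $s$, the right side is $1-\gamma^n>0$. Otherwise the Cauchy--Schwarz inequality $\sum_sd(s)|v(s)|\le\|v\|_D$ is strict, and the right side exceeds $\|v\|_D(\|v\|_D-\gamma^n)\ge0$.

For the second claim, note that $\phi_{\max}\|x\|_2\ge\|v\|_\infty=1$. Hence $\|v\|_D^2\ge d_{\min}\lambda_{\min}(\Phi^\top\Phi)\|x\|_2^2\ge q_1$, and so $\kappa\ge\kappa^2\ge q_1$. Moreover, $\|v\|_D^2\ge d_{\min}$ and $d_{\max}^2|\mathcal S|\ge d_{\max}\ge d_{\min}$, so
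\[
\kappa^2\ge d_{\min}\ge\frac{d_{\min}^2}{d_{\max}^2|\mathcal S|}\ge q_2^2 .
\]
Thus $n\ge n_{\rm th}$ gives $\gamma^n\le\max\{q_1,q_2\}\le\kappa$.
\end{proof}

\begin{remark}
The proof shows that $\gamma^{2n}\le\max\{q_1,d_{\min}\}$ suffices. The first term halves the bound $\ln q_1/\ln\gamma$ of~\cite{ll}, and the second corresponds to the condition in~\cite{ckm}. In the two-state experiment of~\cite{ll}, where $n_{\rm th}=54$, we have $\kappa^2\approx0.780$, and Theorem~\ref{thm:horizon} applies from $n=13$.
\end{remark}

\section{Deterministic algorithm}

In this section, the maps $h_k$ in~\eqref{eq:rec} form an arbitrary fixed sequence. We begin with the usual choice of norm for a Hurwitz matrix.

\begin{lemma}\label{lem:norm}
If $-N$ is Hurwitz, there are a norm $\|\cdot\|$ and a constant $c>0$ such that $\|I-\alpha N\|\le1-2c\alpha$, in the induced matrix norm, for all sufficiently small $\alpha>0$.
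\end{lemma}

\begin{proof}
The positive definite matrix $Q=\int_0^\infty e^{-tN^\top}e^{-tN}dt$ satisfies $N^\top Q+QN=I$. Take $\|\cdot\|=\|\cdot\|_Q$ and $c=1/(5\lambda_{\max}(Q))$. If $\alpha\|N\|^2\le c$, then
\[
\|(I-\alpha N)x\|^2=\|x\|^2-\alpha\|x\|_2^2+\alpha^2\|Nx\|^2\le(1-4c\alpha)\|x\|^2\le(1-2c\alpha)^2\|x\|^2 .\qedhere
\]
\end{proof}

The next theorem is the main step. The series in its hypothesis need not converge absolutely.

\begin{theorem}\label{thm:det}
Let $h(\theta)=b-N\theta$ be any affine map with $-N$ Hurwitz, and let $(h_k)$ be a bounded sequence of affine maps. Suppose that $\alpha_k>0$, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, and
\begin{equation}\label{eq:series}
\sum_{k=0}^\infty\alpha_k(h_k-h)\quad\text{converges.}
\end{equation}
Then the iterates~\eqref{eq:rec} converge to $N^{-1}b$ from every $\theta_0$.
\end{theorem}

\begin{proof}
Moving the origin to $N^{-1}b$ preserves the hypotheses, so assume $b=0$. Define
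\[
E_k:=\sum_{j\ge k}\alpha_j(h_j-h),\qquad z_k:=\theta_k+E_k(\theta_k).
\]
The affine maps $E_k$ tend to zero, and so do their linear parts $U_k$. Since $\alpha_kh_k+E_{k+1}=E_k+\alpha_kh$,
\begin{align}
z_{k+1}&=\theta_k+\alpha_kh_k(\theta_k)+E_{k+1}(\theta_k)+\alpha_kU_{k+1}h_k(\theta_k)\notag\\
&=z_k-\alpha_kN\theta_k+\alpha_kU_{k+1}h_k(\theta_k)\notag\\
&=(I-\alpha_kN)z_k+\alpha_kw_k,\qquad\text{where } w_k:=(NE_k+U_{k+1}h_k)(\theta_k).\label{eq:key}
\end{align}

For large $k$ we have $\|E_k(\theta_k)\|\le\frac12(1+\|\theta_k\|)$, and therefore
\begin{equation}\label{eq:compare}
\|\theta_k\|\le1+2\|z_k\| .
\end{equation}
The affine maps $NE_k+U_{k+1}h_k$ tend to zero because $(h_k)$ is bounded. Fix $\varepsilon\in(0,1)$. By~\eqref{eq:compare}, for all large $k$,
\[
\|w_k\|\le c\varepsilon(1+\|z_k\|)\le c\varepsilon+c\|z_k\| .
\]
Inserting this in~\eqref{eq:key} and using Lemma~\ref{lem:norm} gives, for all large $k$,
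\[
\|z_{k+1}\|-\varepsilon\le(1-c\alpha_k)\bigl(\|z_k\|-\varepsilon\bigr).
\]
The factors $1-c\alpha_k$ eventually lie in $(0,1)$, and their product tends to zero because $\sum_k\alpha_k=\infty$. Hence $\limsup_k\|z_k\|\le\varepsilon$. As $\varepsilon$ was arbitrary, $z_k\to0$. Now $(\theta_k)$ is bounded by~\eqref{eq:compare}, so $\theta_k=z_k-E_k(\theta_k)\to0$.
\end{proof}

\begin{remark}
In TD-learning, $z_k$ depends on all future samples, so it could not be used in a supermartingale argument. This does not matter here, because Theorem~\ref{thm:det} is applied to one sample path at a time. Looking into the future is what makes the sampling error $\alpha_k(h_k-h)(\theta_k)$ cancel exactly, and not merely in conditional mean.
\end{remark}

\section{Off-policy $n$-step TD-learning}

It remains to verify~\eqref{eq:series} almost surely for $h_k=H_{\tau_k}$ and the map $h$ in~\eqref{eq:h}. This is a statement about the samples alone.

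Given the initial state, the importance sampling ratio converts the law of a segment under $\beta$ into its law under $\pi$. Hence the mean of $H_\tau$ over segments starting at $s$ is the affine map
\[
f_s(\theta):=\bigl[T^n(\Phi\theta)-\Phi\theta\bigr](s)\,\phi(s),
\]
and~\eqref{eq:h} says that
\begin{equation}\label{eq:mean}
\sum_sd(s)f_s=h .
\end{equation}
We use one result from probability theory: a martingale $(M_i)$ with $\sup_i\mathbb E[M_i^2]<\infty$ converges almost surely~\cite[Section~12.1]{williams}.

\begin{lemma}\label{lem:mart}
Let $(\mathcal F_k)$ be a filtration, and let $(\xi_k)$ be uniformly bounded random vectors such that $\xi_k$ is $\mathcal F_{k+n}$-measurable and $\mathbb E[\xi_k|\mathcal F_k]=0$. Under~\eqref{eq:rm}, $\sum_k\alpha_k\xi_k$ converges almost surely.
\end{lemma}

\begin{proof}
Split the series into $n$ subseries according to the residue $p$ of $k$ modulo $n$. Each coordinate of $\sum_{j<i}\alpha_{p+jn}\xi_{p+jn}$ is a martingale for $(\mathcal F_{p+in})_{i\ge0}$. Its increments are orthogonal, so its second moments are at most a constant times $\sum_k\alpha_k^2$. Thus all $n$ subseries converge almost surely.
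\end{proof}

\begin{theorem}\label{thm:iid}
In the i.i.d.\ model, suppose that $-N$ is Hurwitz and~\eqref{eq:rm} holds. Then $\theta_k\to\theta_*^n$ almost surely.
\end{theorem}

\begin{proof}
By~\eqref{eq:mean}, Lemma~\ref{lem:mart} applies to $\xi_k=h_k-h$ with $\mathcal F_k=\sigma(\tau_0,\dots,\tau_{k-1})$. So~\eqref{eq:series} holds almost surely, and Theorem~\ref{thm:det} gives the result.
\end{proof}

Under Markovian observations, one telescoping term is added to $\xi_k$.

\begin{theorem}\label{thm:markov}
In the Markovian model, suppose that $-N$ is Hurwitz, \eqref{eq:rm} holds, and
\begin{equation}\label{eq:bv}
\sum_k|\alpha_{k+1}-\alpha_k|<\infty .
\end{equation}
Then $\theta_k\to\theta_*^n$ almost surely. Under~\eqref{eq:rm}, condition~\eqref{eq:bv} holds whenever $1/\alpha_{k+1}-1/\alpha_k$ is bounded, and in particular when it has a finite limit.
\end{theorem}

\begin{proof}
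If $P^\beta v=v$, the chain cannot leave the set where $v$ is maximal, so $v$ is constant by irreducibility. The range of $I-P^\beta$ therefore has codimension one. It is orthogonal to $d$, so it equals $d^\perp$. By~\eqref{eq:mean} we can thus solve, coefficient by coefficient, the Poisson equation
\[
g_s-\sum_{s'}P^\beta(s,s')g_{s'}=f_s-h,\qquad s\in\mathcal S,
\]
for affine maps $g_s$.

Let $\mathcal F_k$ be generated by the trajectory up to and including $s_k$, and put
\[
\xi_k=h_k-h+g_{s_{k+1}}-g_{s_k}.
\]
These maps are uniformly bounded, and $\xi_k$ is $\mathcal F_{k+n}$-measurable. The Markov property gives $\mathbb E[h_k|\mathcal F_k]=f_{s_k}$, so $\mathbb E[\xi_k|\mathcal F_k]=0$ by the Poisson equation. Summation by parts yields
\[
\sum_{k=0}^K\alpha_k(h_k-h)=\sum_{k=0}^K\alpha_k\xi_k+\sum_{k=1}^K(\alpha_k-\alpha_{k-1})g_{s_k}+\alpha_0g_{s_0}-\alpha_Kg_{s_{K+1}} .
\]
On the right, the first sum converges almost surely by Lemma~\ref{lem:mart}, the second converges absolutely by~\eqref{eq:bv}, and the last term tends to zero. So~\eqref{eq:series} holds almost surely, and Theorem~\ref{thm:det} applies.

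Finally, if $|1/\alpha_{k+1}-1/\alpha_k|\le C$, then $|\alpha_{k+1}-\alpha_k|\le C\alpha_k\alpha_{k+1}\le C(\alpha_k^2+\alpha_{k+1}^2)$, which is summable.
\end{proof}

This completes the proof of the Main Theorem.

\begin{remark}
Every nonincreasing positive sequence satisfies~\eqref{eq:bv}, so Theorem~\ref{thm:markov} allows more step-sizes than~\cite{ll}. Appendix~\ref{app:example} shows that~\eqref{eq:rm} alone is not enough for periodic chains.
\end{remark}

\section{Conclusion}

We have proved the convergence theorem of Lim and Lee without appealing to any stochastic approximation theorem. A comparison of two norms gives the horizon threshold. One change of variables reduces convergence of the iterates to convergence of the weighted series of sampling errors. That series is a sum of finitely many $L^2$-bounded martingales and a term controlled by summation by parts.

\appendix

\section{Example for Theorem~\ref{thm:markov}}\label{app:example}

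Take one action and two states that alternate deterministically, starting from the first. The reward is $1$ on leaving the first state and $0$ on leaving the second. Let $\Phi=(1,1)^\top$ and $n=1$. Then
\[
h_k(\theta)=r_{k+1}-(1-\gamma)\theta,\qquad\theta_*^1=\frac1{2(1-\gamma)} .
\]
Choose $\alpha_k=2/(k+2)$ for even $k$ and $\alpha_k=1/(k+2)$ for odd $k$. These step-sizes satisfy~\eqref{eq:rm} but not~\eqref{eq:bv}. The series
\[
\sum_k\alpha_k\Bigl(r_{k+1}-\frac23\Bigr)=\frac23\sum_k\frac{(-1)^k}{k+2}
\]
converges. Theorem~\ref{thm:det}, applied with $b=2/3$ and $N=1-\gamma$, shows that $\theta_k\to2/(3(1-\gamma))\ne\theta_*^1$.

\end{document}
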